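# Static Linear Quadratic Control from Noisy State Measurements: The Worst-case Guarantee of the LQR Gain Is NP-hard to Improve

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the average-cost Linear Quadratic (LQ) problem when every state is measured in Gaussian noise and the policy is a constant linear gain on the current measurement. Suppose that the weights and noise covariances are positive definite, and that the measurement noise covariance is at most $\nu$ times the process noise covariance. The Linear Quadratic Regulator (LQR) gain, which ignores the measurement noise, then costs at most $1+\nu$ times as much as the best static gain. We prove that, for every fixed rational $\nu>0$, guaranteeing any smaller constant factor is NP-hard. This holds even if the model is known, both noises are isotropic, the open-loop system is nilpotent, and the gain is unconstrained. The hard systems have entries of polynomial bit length but exponential magnitude. The barrier is specific to static policies: with a known model, one stored input-output sample gives the factor $(2+\nu)^2/(4+4\nu)$, even against the optimal dynamic controller.**

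***Index Terms*— Linear Quadratic Control, Measurement Noise, Computational Complexity, Reinforcement Learning**

## I. Introduction

Reinforcement Learning (RL) designs controllers from interaction with a dynamical system, and the Linear Quadratic (LQ) problem is a standard setting for asking what it can guarantee [2]. When the state is measured exactly, a static gain is optimal. Policy gradient and policy iteration then come with efficiency guarantees [3]–[5].

With measurement noise, the optimal Linear Quadratic Gaussian (LQG) controller contains a Kalman filter [6], whose usual design needs a model. Adib Yaghmaie, Gustafsson and Ljung [1] therefore keep the static policy $u_k=Ky_k$, where $y_k$ is the state plus noise. Their model-free and model-building routines aim at the Linear Quadratic Regulator (LQR) gain $K^*$, and are scored by their average cost relative to that of $K^*$. However, $K^*$ does not depend on the noise covariances. It is natural to ask whether a better routine could use them to return a cheaper static gain.

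Optimizing a constant output gain is a classical problem [7]. Stabilization by a gain with prescribed entrywise bounds is NP-hard [8]. The unconstrained problem was recently shown to be NP-hard too [9]–[12], even in the strong sense [10], [12]. Hardness is also known for policies in finite partially observable Markov decision processes [13], [14]. For one family of partially observed LQ systems, [15] separates the loss due to the static policy class from the loss due to a biased critic.

These results do not settle the problem in the setting of [1]. The reductions in [9]–[12] depend on state directions that are not measured at all. In [1], every state is measured and stabilization is easy. Moreover, at a fixed noise ratio, $K^*$ is already within a constant factor of the optimum. We are not aware of an earlier hardness result for this setting.

Our main contribution is a tight worst-case answer. If the measurement noise covariance is at most $\nu$ times the process noise covariance, a short argument shows that $K^*$ is within the factor $1+\nu$ of the best static gain (Theorem 1). We prove that every smaller constant is NP-hard to guarantee, for each fixed rational $\nu>0$ and data encoded in binary (Theorem 2 and Corollary 1). At the noise level simulated in [1], the threshold is exactly $2$. The lower bound holds with the model given, so it persists even if all estimation bias is removed.

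Our second contribution shows how memory avoids the barrier. With a known model, a window of past samples gives an explicit factor that depends only on $\nu$ and the window length (Theorem 3). This uses the known contraction of Riccati maps [16], [17]. See [18] for an instance-dependent analysis of finite memory.

Section II states the problem and Section III gives the main results. Section IV presents a four-state example, which Section V develops into the reduction. Section VI concludes. All proofs are in the Appendix, and Table I lists the notation.

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $x_k,\ u_k,\ y_k$ | State, input and output at time $k$ |
| $W_w,\ W_v,\ \nu$ | Process and measurement noise covariances, and the noise ratio |
| $K,\ L=A+BK$ | A static gain and its closed-loop matrix |
| $\lambda(K),\ \lambda_{\rm st},\ \lambda_{\rm LQG}$ | Average cost of $K$, optimal static cost, optimal causal cost |
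| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | Euclidean or spectral norm, and Frobenius norm |
| $X\le Y$ | $Y-X$ is positive semidefinite |
| $O(\cdot)$ | A bound whose constant depends only on $\nu$ |

## II. Linear Quadratic Problem

### A. The dynamical system

As in [1], consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_k+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $x_0=0$, and $(A,B)$ stabilizable. The noises $w_k\sim\mathcal N(0,W_w)$ and $v_k\sim\mathcal N(0,W_v)$ are white and mutually independent. We assume

$$0<W_v\le \nu W_w. \tag{2}$$

The running cost is $r(y,u)=y^TR_yy+u^TR_uu$, with $R_y>0$ and $R_u>0$. The average cost of a policy is

$$\limsup_{\tau\to\infty}\frac1\tau\sum_{k=1}^{\tau}\mathbf E[r(y_k,u_k)].$$

### B. The static optimal control problem

A gain $K$ is stabilizing if $L=A+BK$ has spectral radius less than one. The policy $u_k=Ky_k$ then has stationary state covariance $\Sigma$ and average cost $\lambda(K)$ given by

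$$\Sigma=L\Sigma L^T+W_w+BKW_vK^TB^T,\qquad \lambda(K)=\mathrm{Tr}\big((R_y+K^TR_uK)(\Sigma+W_v)\big). \tag{3}$$

Let $\lambda_{\rm st}$ be the infimum of $\lambda(K)$ over all real stabilizing gains.

*Problem 1 (approximation within a factor $\kappa$):* Given rational $A,B,R_y,R_u,W_w,W_v$ encoded in binary, find a rational stabilizing gain $K$ with $\lambda(K)\le\kappa\lambda_{\rm st}$.

### C. The LQR gain and the LQG cost

Let $P^*$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,R_y,R_u)$, and set

$$K^*=-(R_u+B^TP^*B)^{-1}B^TP^*A,\qquad \Lambda=K^{*T}(R_u+B^TP^*B)K^*.$$

Define $\lambda_0=\mathrm{Tr}(P^*W_w)+\mathrm{Tr}(R_yW_v)$ and the filter Riccati map

$$\Phi(X)=\big((AXA^T+W_w)^{-1}+W_v^{-1}\big)^{-1}.$$

We use the following standard facts [6]. The map $\Phi$ has a unique positive semidefinite fixed point $X_\infty$, and the least average cost of a causal policy is

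$$\lambda_{\rm LQG}=\lambda_0+\mathrm{Tr}(\Lambda X_\infty). \tag{4}$$

## III. Main Results

### A. Static policies

The upper bound is an elementary consequence of (4).

*Theorem 1:* Consider (1)-(2). Then

$$\lambda_{\rm LQG}\le\lambda_{\rm st}\le\lambda(K^*)\le(1+\nu)\lambda_{\rm LQG}.$$

In particular, $\lambda(K^*)\le(1+\nu)\lambda_{\rm st}$.

For the lower bound, let $\mathcal P_\nu$ be the class of rational instances in which $W_w=I$, $W_v=\nu I$, $A$ is nilpotent, and $R_y,R_u$ are diagonal and positive definite. The gain $K=0$ stabilizes every such instance.

*Theorem 2:* Fix a rational $\nu>0$ and any sufficiently small $\delta>0$. For instances in $\mathcal P_\nu$, it is NP-hard to distinguish

$$\lambda_{\rm st}\le\frac{\nu}{1+\nu}+\delta\qquad\text{from}\qquad\lambda_{\rm st}\ge\nu-\delta.$$

*Corollary 1:* Fix a rational $\nu>0$ and $1\le\kappa<1+\nu$. If a polynomial-time algorithm solves Problem 1 on $\mathcal P_\nu$, then $\mathrm P=\mathrm{NP}$. If a randomized polynomial-time algorithm does so with probability at least $2/3$, then $\mathrm{RP}=\mathrm{NP}$.

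*Remark 1:* An RL routine run for polynomial time on a software simulation of (1) is a randomized polynomial-time algorithm. Corollary 1 thus covers model-free and model-building routines alike, provided that they return a static gain. A stabilizing initial gain, which the routines of [1] require, does not help.

### B. Policies with a finite history

Fix $h\ge0$, and let $X_0=W_v$ and $X_{i+1}=\Phi(X_i)$. At each time $k\ge h$, start from $\hat x^0=y_{k-h}$ and compute, for $i=1,\dots,h$,

$$\check x^i=A\hat x^{i-1}+Bu_{k-h+i-1},\qquad \hat x^i=\check x^i+X_iW_v^{-1}(y_{k-h+i}-\check x^i). \tag{5}$$

Apply $u_k=K^*\hat x^h$, with $u_k=0$ for $k<h$. This is a Kalman filter restarted $h$ steps in the past. Let $\lambda^{(h)}$ be its average cost, so that $\lambda^{(0)}=\lambda(K^*)$.

*Theorem 3:* Consider (1)-(2). Then $\lambda^{(h)}\le\kappa_h\lambda_{\rm LQG}$, where

$$\kappa_h=\left(\frac{1+\vartheta^{h+1}}{1-\vartheta^{h+1}}\right)^2,\qquad\vartheta=\frac{\sqrt{1+\nu}-1}{\sqrt{1+\nu}+1}.$$

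We have $\kappa_0=1+\nu$ and $\kappa_1=(2+\nu)^2/(4+4\nu)$. For $\nu=1$, the first three factors are $2$, $9/8$ and $50/49$. We make no optimality claim for $h\ge1$.

Theorems 1 and 3 are proved in Appendix A. Theorem 2 and Corollary 1 are proved in Appendix F.

## IV. A Four-state Example

Take $W_w=I$, $W_v=\nu I$, $\beta\ge1$, and the scalar states $s^0,s^1,q,e$. Each equation below also has its own additive process noise, which we suppress:

$$s^0_{k+1}=0,\qquad s^1_{k+1}=\Gamma s^0_k,\qquad q_{k+1}=\beta^{-1}s^1_k,\qquad e_{k+1}=\beta(q_k+u_k). \tag{6}$$

A superscript on $y$, $w$ or $v$ selects the corresponding part of the state. The running cost is

$$r(y,u)=\beta^{-2}(y^e)^2+\beta^{-7}(\|y\|^2+u^2).$$

*Lemma 1:* Let $\beta\to\infty$ in (6). If $\Gamma=0$, then $\lambda(K^*)/\lambda_{\rm st}\to1+\nu$. If $\Gamma=\beta^3$, then $\lambda_{\rm st}/\lambda_{\rm LQG}\to1+\nu$.

The proof is in Appendix B. The lemma shows that either of the first two inequalities in Theorem 1 can account for the whole factor.

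*Remark 2:* The cost is essentially the error in cancelling $q_k$, which is a predictable part plus fresh noise of unit variance. A controller that knows the predictable part has error variance $\nu/(1+\nu)$. If that part is large and unknown, the controller must trust the measurement, and the error variance is $\nu$. The reduction makes it hard to decide which situation a static gain can bring about.

## V. Construction of the Hard Systems

### A. The check matrix

We reduce from positive one-in-three satisfiability, which is NP-complete [19], [20, problem LO4]. A formula has $\ell$ variables and $c$ clauses, each a set of three distinct variables. It is satisfiable if there are signs $p_1,\dots,p_\ell\in\{\pm1\}$ with $1+p_i+p_j+p_l=0$ for every clause $\{i,j,l\}$.

Let $b=2\ell+c$. For $\alpha\in\mathbb R$ and $g\in\mathbb R^\ell$, let $D(\alpha,g)\in\mathbb R^{b\times(\ell+1)}$ map $p=(p_0,\dots,p_\ell)$ to the vector with entries

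$$\begin{aligned}&\alpha p_i-g_ip_0,&&i=1,\dots,\ell,\\&\alpha p_0-g_ip_i,&&i=1,\dots,\ell,\\&\alpha(p_0+p_i+p_j+p_l),&&\{i,j,l\}\text{ a clause}.\end{aligned}$$

This is the familiar encoding of signs by bilinear equations. We write $D_i(\alpha,g)$ for row $i$.

*Lemma 2:* If $g\in\{\pm1\}^\ell$ satisfies the formula and $p=(1,g)$, then $D(1,g)p=0$. If the formula is unsatisfiable, then for all real $\alpha$ and $g$,

$$D(\alpha,g)^TD(\alpha,g)\ge\frac{\alpha^2}{9(\ell+1)}I.$$

### B. The dynamical system

Choose an integer $M\ge\max\{b,64\}$ and set

$$N=M^{11},\quad J=Nb,\quad\beta=\tau=M^{50},\quad\gamma=\beta^2,\quad\Gamma=\gamma^{2\tau}.$$

We use $N$ copies of the $b$ checks, and give each check its own delay:

$$d_i=2Ji^2+i,\quad i=1,\dots,J,\qquad H=d_J\le3M^{36}.$$

The differences $d_i-d_j$ with $i\ne j$ are all distinct. Indeed, the residue modulo $2J$ determines $i-j$, after which the difference determines $i+j$. The delays thus form a Sidon set, in the spirit of [21].

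For $Z=(Z_1,\dots,Z_J)$ with $Z_i\in\mathbb R^{\ell+1}$, define matrices $C_q$ and $C_\psi$ by the identity

$$\alpha^TC_qZ-g^TC_\psi Z=\sum_{j=1}^N\sum_{i=1}^bD_i(\alpha_j,g^j)\,Z_{(j-1)b+i}, \tag{7}$$

for all $\alpha\in\mathbb R^N$ and $g=(g^1,\dots,g^N)\in\mathbb R^{N\ell}$. Both are $0$-$1$ matrices whose rows have disjoint supports. A row of $C_q$ has $2\ell+4c$ ones and a row of $C_\psi$ has two. Hence

$$\|C_q\|\le2\sqrt M,\qquad\|C_\psi\|=\sqrt2. \tag{8}$$

The state consists of:

- scalars $s^0,s^1$;
- a delay line $z^0,\dots,z^H\in\mathbb R^{\ell+1}$;
- disturbances $q\in\mathbb R^N$;
- hints $\psi\in\mathbb R^{N\ell}$;
- errors $e\in\mathbb R^N$.

The inputs are $u^z\in\mathbb R^\ell$ and $u^e\in\mathbb R^N$. Write $\mathsf Z_k=(z^{d_1}_k,\dots,z^{d_J}_k)$. With the additive process noise again suppressed, the dynamics are

$$\begin{aligned}s^0_{k+1}&=0,&s^1_{k+1}&=\Gamma s^0_k,\\z^0_{k+1}&=(s^1_k,u^z_k),&z^a_{k+1}&=\gamma^{-1}z^{a-1}_k\quad(1\le a\le H),\\q_{k+1}&=\beta^{-1}C_q\mathsf Z_k,\qquad&\psi_{k+1}&=M\beta^{-1}C_\psi\mathsf Z_k,\\e_{k+1}&=\beta(q_k+u^e_k).\end{aligned} \tag{9}$$

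We take $W_w=I$, $W_v=\nu I$, and

$$r(y,u)=\frac{\|y^e\|^2}{N\beta^2}+\Gamma^{-3}(\|y\|^2+\|u\|^2). \tag{10}$$

In the listed order of the states, $A$ is strictly lower triangular, so the instance belongs to $\mathcal P_\nu$. Its dimension is $O(M^{37})$ and its entries have $O(M^{50}\log M)$ bits. The exponents are not optimized.

### C. Properties of the construction

*Lemma 3:* If the formula is satisfiable, then (9)-(10) has a stabilizing gain with $\lambda(K)\le\nu/(1+\nu)+O(1/M)$.

*Lemma 4:* Suppose that the formula is unsatisfiable and that $M$ exceeds a constant depending only on $\nu$. Then every stabilizing gain for (9)-(10) has $\lambda(K)\ge\nu-O(1/M)$.

Lemmas 2-4 are proved in Appendices C-E.

*Remark 3:* The input $u^z$ chooses the direction $p$ along which a large signal enters the line. While $q$ is formed with gain $\beta^{-1}$, the line decays by $\beta^{-2}$. The current measurement of the line is therefore too coarse to predict $q$. The hints are accurate enough, and they determine the predictable part of $q$ when $p$ is a satisfying assignment.

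The difficulty in Lemma 4 is that $K$ is arbitrary. It may feed old signals back into the line, or use $e$ as storage. The distinct delay differences ensure that such strategies help in only a vanishing fraction of the $N$ directions.

### D. Discussion

Some growth of $A$ is necessary to approach the factor $1+\nu$. Let $W_w=I$ and $W_v=\nu I$. Since $\Lambda\le A^TP^*A$, we have $\mathrm{Tr}(\Lambda)\le\|A\|^2\lambda_0$, and (12) in the Appendix gives

$$\frac{\lambda(K^*)}{\lambda_{\rm LQG}}\le\frac{1+\nu\|A\|^2}{1+\nu\|A\|^2/(1+\nu)}<1+\nu.$$

Our construction uses exponentially large entries, so it does not establish strong NP-hardness.

Particular systems can be far from the worst case. For the cooling benchmark of [1], three scalar Riccati equations give $\lambda_0\approx0.1403$ and $\mathrm{Tr}(\Lambda W_v)\approx0.0068$. By (12), $K^*$ is within $2.5\%$ of the LQG cost there.

## VI. Conclusion and Future Works

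We have determined how far the static target of [1] can be improved in the worst case. The LQR gain is within the factor $1+\nu$ of the best static gain. For fixed rational $\nu>0$, no polynomial-time algorithm guarantees a smaller constant unless $\mathrm P=\mathrm{NP}$. With a known model, one stored sample already gives a smaller factor. It remains open whether the threshold is the same for entries of polynomial magnitude, and what the threshold is for each history length $h\ge1$.

## Appendix: The Proofs

### A. Proofs of Theorems 1 and 3

Consider a causal policy with bounded $\mathbf E\|x_k\|^2$. Completing the square with the Riccati equation gives

$$\begin{aligned}&\mathbf E[r(y_k,u_k)+x_{k+1}^TP^*x_{k+1}-x_k^TP^*x_k]\\&\qquad=\lambda_0+\mathbf E[(u_k-K^*x_k)^T(R_u+B^TP^*B)(u_k-K^*x_k)].\end{aligned}$$

In (5), the inputs cancel from the recursion for the estimation error. The error $\hat x^h-x_k$ is therefore a fixed linear function of finitely many noise samples, with covariance $X_h$. Since $A+BK^*$ is stable, the state has bounded second moments. Averaging the identity over time yields

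$$\lambda^{(h)}=\lambda_0+\mathrm{Tr}(\Lambda X_h). \tag{11}$$

Put $\sigma=1+\nu$. The map $\Phi$ is monotone and $W_w^{-1}\le\nu W_v^{-1}$, so $X_\infty\ge\Phi(0)\ge W_v/\sigma$. Thus

$$\lambda(K^*)=\lambda_0+\mathrm{Tr}(\Lambda W_v),\qquad\lambda_{\rm LQG}\ge\lambda_0+\frac{\mathrm{Tr}(\Lambda W_v)}{1+\nu}. \tag{12}$$

This proves Theorem 1.

We now show $X_h\le\kappa_hX_\infty$ by induction, the case $h=0$ being done. Suppose that $X_h\le\kappa X_\infty$ with $\kappa\ge1$. For $t\ge0$,

$$\frac{(1+t)^{-1}+\nu^{-1}}{(1+\kappa t)^{-1}+\nu^{-1}}=\frac{\sigma+\kappa t^2+(1+\kappa\sigma)t}{\sigma+\kappa t^2+(\kappa+\sigma)t}\le\left(\frac{1+\sqrt{\kappa\sigma}}{\sqrt\kappa+\sqrt\sigma}\right)^2=:\kappa',$$

because $1+\kappa\sigma\ge\kappa+\sigma$ and $\sigma+\kappa t^2\ge2\sqrt{\kappa\sigma}\,t$.

Let $Y=AX_\infty A^T$. Applying this inequality to the eigenvalues of $W_w^{-1/2}YW_w^{-1/2}$ gives

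$$(Y+W_w)^{-1}+\nu^{-1}W_w^{-1}\le\kappa'\big((\kappa Y+W_w)^{-1}+\nu^{-1}W_w^{-1}\big).$$

Since $\kappa'\ge1$ and $W_v^{-1}\ge\nu^{-1}W_w^{-1}$, we may replace $\nu^{-1}W_w^{-1}$ by $W_v^{-1}$ on both sides. Inverting gives

$$X_{h+1}\le\Phi(\kappa X_\infty)\le\kappa'X_\infty.$$

Finally,

$$\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}=\vartheta\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

so $\kappa=\kappa_h$ gives $\kappa'=\kappa_{h+1}$. Theorem 3 follows from (4) and (11). ■

### B. Proof of Lemma 1

By Theorem 1, only lower bounds on the two ratios are needed. Since $v_k$ is independent of $x_k$, every stabilizing gain satisfies, in stationarity,

$$\lambda(K)\ge\beta^{-2}\mathbf E[e^2]\ge\mathbf E[(q+Kx)^2]+\nu\|K\|^2. \tag{13}$$

Let $\Gamma=0$. The input affects only the next value of $e$. Hence $K^*x$ is the minimizer over $u$ of $(1+\beta^{-5})(q+u)^2+\beta^{-7}u^2$. Its coefficient on $q$ tends to $-1$, so (13) gives $\liminf\lambda(K^*)\ge\nu$. The static policy $u=-y^q/(1+\nu)$ has cost tending to $\nu/(1+\nu)$.

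Let $\Gamma=\beta^3$. The causal policy

$$u_k=-\frac{y^q_k+\nu\beta^{-1}y^{s^1}_{k-1}}{1+\nu}$$

gives

$$(1+\nu)(q_k+u_k)=\nu w^q_{k-1}-v^q_k-\nu\beta^{-1}v^{s^1}_{k-1}.$$

All signals have variance $O(\beta^6)$, so $\lambda_{\rm LQG}\le\nu/(1+\nu)+O(1/\beta)$.

Now take a stabilizing $K$ with $\lambda(K)\le\nu$, and let $\iota$ be the unit vector of $s^0$. We have $L^2\iota=(0,0,\beta^2,e')$ for some $e'$, and (3) gives $\Sigma\ge(L^2\iota)(L^2\iota)^T$. By (13),

$$\|K\|\le1,\qquad|e'|\le\beta\sqrt\nu,\qquad|(1+K_q)\beta^2+K_ee'|\le\sqrt\nu,$$

where $K_q$ and $K_e$ are the coefficients of $y^q$ and $y^e$. Hence $|1+K_q|\le2\sqrt\nu/\beta$, and $\lambda(K)\ge\nu K_q^2\ge\nu-O(1/\beta)$. ■

### C. Proof of Lemma 2

The first claim follows by substitution.

For the second, the case $\alpha=0$ is trivial, and scaling reduces the other cases to $\alpha=1$. Fix $p$, with $p_0\ge0$ without loss of generality, and let $\mu=\|D(1,g)p\|$. If $(p_0,p_i)\neq0$, the distance from $(p_i,p_0)$ to the line spanned by $(p_0,p_i)$ is at most $\mu$. Thus

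$$\mu\ge\frac{|p_i^2-p_0^2|}{\sqrt{p_i^2+p_0^2}}\ge\big||p_i|-p_0\big|.$$

It follows that there are signs $\chi_i$ with $|p_i-\chi_ip_0|\le\mu$ for all $i$.

These signs violate some clause $\{i,j,l\}$. By parity, $|1+\chi_i+\chi_j+\chi_l|\ge2$. The row of this clause then gives $2p_0\le\mu+3\mu$. Therefore $|p_i|\le3\mu$ for all $i$, and $\|p\|^2\le9(\ell+1)\mu^2$. ■

### D. Proof of Lemma 3

Let $g$ be a satisfying assignment and let $p=(1,g)$. Let $\psi_j\in\mathbb R^\ell$ be the block of hints for copy $j$. Use the static policy

$$u^z=g\,y^{s^1},\qquad u^e_j=-\frac{y^{q_j}+\nu M^{-1}g^Ty^{\psi_j}}{1+\nu}.$$

The closed-loop matrix is still strictly lower triangular, so the gain is stabilizing.

We have $z^0_{k+1}=p\,y^{s^1}_k-(v^{s^1}_k,0)+w^{z^0}_k$. By induction on $a$, in stationarity,

$$z^a_k=\gamma^{-a}p\,y^{s^1}_{k-a-1}+\zeta^a_k,\qquad\mathbf E[\zeta^a_k\zeta^{aT}_k]\le(2+\nu)I.$$

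Lemma 2 gives $D_i(1,g)p=0$ for every $i$. Substituting into (7) and (9), we obtain

$$\begin{aligned}(1+\nu)(q_{j,k}+u^e_{j,k})={}&\big(\nu w^{q_j}_{k-1}-v^{q_j}_k\big)-\frac\nu Mg^T\big(w^{\psi_j}_{k-1}+v^{\psi_j}_k\big)\\&+\frac\nu\beta\sum_{i=1}^bD_i(1,g)\,\zeta^{d_{(j-1)b+i}}_{k-1}.\end{aligned}$$

The three terms are independent. The first has variance $\nu(1+\nu)$, and the second has variance $O(\ell/M^2)$. The third has variance $O(M^2/\beta^2)$, by Minkowski's inequality and $\|D_i(1,g)\|\le2$. Consequently,

$$\frac{\mathbf E\|y^e\|^2}{N\beta^2}=\frac{\mathbf E\|q+u^e\|^2}{N}+\frac{1+\nu}{\beta^2}=\frac\nu{1+\nu}+O(1/M).$$

Each coordinate of $y$ and $u$ has variance $O(\Gamma^2)$. The remaining term of (10) therefore contributes $O(M^{37}/\Gamma)=O(1/M)$. ■

### E. Proof of Lemma 4

Let $K$ be stabilizing. We may assume $\lambda(K)\le\nu$.

*1) Bounds on the gain:* Let $o=(s^0,s^1,z^0,\dots,z^H,e)$ collect the states other than $q$ and $\psi$. Write

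$$u^e=Fy=F_qy^q+F_\psi y^\psi+F_oy^o,\qquad Gx=(I+F_q)q+F_\psi\psi+F_oo.$$

Then $q+u^e=Gx+Fv$, with $v$ independent of $x$. By (9)-(10),

$$\mathrm{Tr}(G\Sigma G^T)+\nu\|F\|_F^2\le\beta^{-2}\mathbf E\|e\|^2\le N\lambda(K)\le\nu N. \tag{14}$$

In particular, $\|F\|_F^2\le N$. We will show that $\|F\|_F^2\ge N(1-O(1/M))$, which proves the lemma by (14).

*2) Test trajectories:* Let $\iota$ be the unit vector of $s^0$. Take $f\in\mathbb R^{\tau-2}$, with $f_k=0$ outside $1\le k\le\tau-2$. Consider the deterministic trajectory

$$x_k=0\ \ (k\le0),\qquad x_k=Lx_{k-1}+\Gamma^{-1}\gamma^{-k}f_k\,\iota\ \ (1\le k\le\tau).$$

A bar denotes the rescaling $\bar x_k=\gamma^kx_k$. Put

$$\xi_k=\bar z^0_k,\qquad\Xi_k=(\xi_{k-1-d_1},\dots,\xi_{k-1-d_J}).$$

For any $K$, the unactuated equations in (9) give

$$\begin{gathered}\bar s^0_k=\Gamma^{-1}f_k,\qquad\bar s^1_k=\gamma f_{k-1},\qquad\bar z^a_k=\xi_{k-a},\\\bar q_k=\beta C_q\Xi_k,\qquad\bar\psi_k=\beta MC_\psi\Xi_k.\end{gathered} \tag{15}$$

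They also show that the leading entry of $\xi_k$ is $\gamma^2f_{k-2}$. The linear map $f\mapsto\xi=(\xi_1,\dots,\xi_\tau)$ is therefore injective, with $\|f\|\le\gamma^{-2}\|\xi\|$.

Choose $\tau-2$ trajectories whose vectors $\xi$ form an orthonormal basis of the range of this map. Let $\langle\cdot\rangle$ denote the sum over these trajectories and over $k=1,\dots,\tau$, divided by $\tau$.

By (3), $\Sigma\ge\sum_{t\ge0}L^t\iota\iota^T(L^t)^T$. For any vector $\omega$ and each chosen trajectory, the Cauchy–Schwarz inequality gives

$$(\omega^T\bar x_k)^2\le\gamma^{2\tau}\Gamma^{-2}\,\omega^T\Sigma\omega=\gamma^{-2\tau}\,\omega^T\Sigma\omega.$$

Hence

$$\langle\bar x\bar x^T\rangle\le\tau\gamma^{-2\tau}\Sigma\le\beta^{-2}\Sigma. \tag{16}$$

*3) The disturbances and hints must nearly cancel:* By (14) and (16),

$$\langle\|G\bar x\|^2\rangle\le\nu N/\beta^2,\qquad\langle\|\bar e\|^2\rangle\le\nu N.$$

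By (15), each of the other $H+3$ blocks of $\bar o$ contributes at most $1$ to $\langle\|\bar o\|^2\rangle$. Thus $\langle\|\bar o\|^2\rangle\le H+3+\nu N$.

Define

$$Y=(I+F_q)C_q+MF_\psi C_\psi,\qquad\Omega=\langle\Xi\,\Xi^T\rangle.$$

By (15), $\beta Y\Xi_k=G\bar x_k-F_o\bar o_k$. Using $\|F_o\|^2\le N$, we get

$$\beta^2\,\mathrm{Tr}(Y\Omega Y^T)\le\frac{2\nu N}{\beta^2}+2N(H+3+\nu N)=O(M^{47}).$$

Since $\beta^2=M^{100}$, for large $M$ we have

$$\mathrm{Tr}(Y\Omega Y^T)\le1. \tag{17}$$

*4) The matrix $\Omega$ is nearly block diagonal:* Let $\Pi$ be the sum of $\xi\xi^T$ over the chosen trajectories. It is an orthogonal projector of rank $\tau-2$. Denote its $(\ell+1)\times(\ell+1)$ blocks by $\Pi_{t,t'}$, with zero blocks for indices outside $1,\dots,\tau$. Set

$$S_l=\frac1\tau\sum_{t=1}^{\tau}\Pi_{t,t+l},\qquad l\in\mathbb Z.$$

Then $S_0\ge0$ and $\mathrm{Tr}(S_0)=(\tau-2)/\tau\ge1/2$. By the Cauchy–Schwarz inequality,

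$$\sum_l\|S_l\|_F^2\le\frac{\|\Pi\|_F^2}{\tau}\le1. \tag{18}$$

The $(i,j)$ block of $\Omega$ is

$$\Omega_{ij}=\frac1\tau\sum_{k=1}^\tau\Pi_{k-1-d_i,\,k-1-d_j}.$$

This is the sum defining $S_{d_i-d_j}$, with at most $H+1$ terms omitted. Each block of $\Pi$ has spectral norm at most $1$, and so has Frobenius norm at most $\sqrt M$. Therefore $\Omega$ differs from the block matrix $[S_{d_i-d_j}]_{i,j}$ by at most $J(H+1)\sqrt M/\tau\le1$ in Frobenius norm.

Because the delay differences are distinct, each $S_l$ with $l\neq0$ occurs at most once in that block matrix. By (18), its off-diagonal part has Frobenius norm at most $1$. Hence

$$\Omega=I_J\otimes S_0+\Delta,\qquad\|\Delta\|_F\le2. \tag{19}$$

*5) The matrix $F$ has few small singular values:* Let $n_0$ of the $N$ singular values of $F$ be at most $1-1/M$, and suppose that $n_0\ge1$. Let the columns of $U\in\mathbb R^{N\times n_0}$ be corresponding orthonormal left singular vectors. Then $\|U^TF\|\le1-1/M$. By (8) and $M\ge64$,

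$$\|U^TY\|\le4\sqrt M+\sqrt2M\le2M.$$

The matrix $Y^TUU^TY$ has rank at most $n_0$, so its Frobenius norm is at most $4M^2\sqrt{n_0}$. With (19), this gives

$$|\mathrm{Tr}(U^TY\Delta Y^TU)|\le8M^2\sqrt{n_0}. \tag{20}$$

For a column $\theta$ of $U$, put $\alpha=(I+F_q)^T\theta$ and $g=-MF_\psi^T\theta$. Then $\|\alpha\|\ge1/M$ and $\theta^TY=\alpha^TC_q-g^TC_\psi$. The formula is unsatisfiable and $\ell+1\le M$, so (7) and Lemma 2 give

$$\begin{aligned}\theta^TY(I_J\otimes S_0)Y^T\theta&=\sum_{j=1}^N\mathrm{Tr}\big(D(\alpha_j,g^j)\,S_0\,D(\alpha_j,g^j)^T\big)\\&\ge\frac{\|\alpha\|^2\,\mathrm{Tr}(S_0)}{9M}\ge\frac1{18M^3}.\end{aligned}$$

Summing over the columns of $U$, and using (17), (19) and (20), we obtain

$$\frac{n_0}{18M^3}\le1+8M^2\sqrt{n_0}\le9M^2\sqrt{n_0}.$$

Thus $n_0\le162^2M^{10}=162^2N/M$, which also holds if $n_0=0$. By (14),

$$\lambda(K)\ge\frac{\nu\|F\|_F^2}{N}\ge\nu\Big(1-\frac{162^2}M\Big)\Big(1-\frac1M\Big)^2=\nu-O(1/M).$$

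■

### F. Proofs of Theorem 2 and Corollary 1

Given a formula, take $M=\max\{b,M_0\}$, where $M_0\ge64$ is a sufficiently large integer depending only on $\nu$ and $\delta$. The instance (9)-(10) can be written down in polynomial time. If the formula is satisfiable, Lemma 3 gives $\lambda_{\rm st}\le\nu/(1+\nu)+\delta$. Otherwise, Lemma 4 gives $\lambda_{\rm st}\ge\nu-\delta$. This proves Theorem 2.

For the corollary, choose a rational $\delta>0$ with

$$\kappa\Big(\frac\nu{1+\nu}+\delta\Big)<\nu-\delta,$$

and run the assumed algorithm on this instance. Its output $K$ is stabilizing exactly when the Lyapunov equation in (3) has a unique solution and that solution is positive definite. This test and the exact evaluation of $\lambda(K)$ take polynomial time by rational linear algebra.

Accept the formula if $K$ is stabilizing and $\lambda(K)<\nu-\delta$. An unsatisfiable formula is never accepted. A satisfiable formula is accepted whenever the algorithm meets its guarantee. Both claims follow. ■
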